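# A SHORT PROOF OF A CORRECTED THEOREM ON CONSTRAINED STOCHASTIC DYNAMIC POTENTIAL GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Valcarcel Macua, Zazo and Zazo state that, under symmetry conditions on the rewards, a constrained stochastic game has a Markov Nash equilibrium (MNE) that solves one control problem. That statement is false, so it cannot be proved at full strength: we give two games that meet all its hypotheses and have no MNE. We prove its conclusion under corrected hypotheses, imposed on the variables that a player *can influence* rather than on those that influence the player. The proof is one differentiation and one induction. It uses no multipliers and no regularity of the dynamics or constraints. We also show that the corrected conditions are necessary for the game to be potential under all dynamics with a given pattern of dependence.

***Index Terms—*** Counterexample, coupled constraints, Markov Nash equilibrium, potential games, stochastic control

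## 1. INTRODUCTION

In a stochastic dynamic game, several players steer a random state, each seeking its own discounted reward. An equilibrium must solve all their control problems at once. The task is much easier for a *stochastic dynamic potential game* (SDPG), in which one objective records every player's gain from a unilateral deviation. Any maximizer of that objective is an equilibrium.

For static games, a potential is obtained by integrating the players' marginal rewards [1, 2]. This construction was applied to constrained deterministic dynamic games in [3], and to stochastic ones in [4, Th. 1], by comparing Karush–Kuhn–Tucker (KKT) systems. However, feedback is known to cause difficulties. Open-loop and Markov equilibria differ in resource extraction [5], and a potential at each state need not give a potential for the dynamic game [6]. In certain linear-quadratic games with full state feedback, a potential forces identical or nearly identical costs [7, Prop. 5], [8, Prop. 4.8], which contradicts some earlier claims [7, Remark 6]. The authors of [4] later described their analysis as open-loop and added a condition for parametric feedback policies [9, Th. 2].

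Direct proofs, which cancel the part of a reward that its owner cannot affect, are known for action-independent transitions [6, Prop. 3.2] and for decoupled dynamics [8, 10, 11]. The closest to ours is that of Guo and Zhang [8, Ths. 3.1–3.2], who combine this cancellation with a line integral for decoupled diffusions. We borrow both steps. Our first contribution is to run them on the reachable sets of a dependence graph. A single short argument then covers coupled dynamics, shared state components and coupled constraints, and it reduces to the known arguments in the cases above.

Our second contribution is a converse, which shows that no weaker condition on the rewards gives a potential for all dynamics with the same graph. To our knowledge, this characterization has not appeared before.

Finally, we show by example that the hypotheses of [4, Th. 1] do have to change. One of the examples also refutes the open-loop reading of that theorem.

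## 2. PROBLEM FORMULATION

There are $Q$ players. The state lies in $\mathcal X\subseteq\Re^S$ and the action of player $i$ in $\mathcal U^i\subseteq\Re^{A^i}$. Write $\mathbf z=(\mathbf x,\mathbf u)\in\mathcal Z\triangleq\mathcal X\times\prod_i\mathcal U^i$. Let $\mathcal N$ index the coordinates of $\mathbf z$, and let $\partial_k\triangleq\partial/\partial z^k$. The set $\mathcal U(i)\subseteq\mathcal N$ indexes the action of player $i$, and $\mathcal X(i)\subseteq\mathcal N$ indexes the part $\mathbf x^i$ of the state that it observes.

A profile $\pi=(\pi^i)_{i=1}^Q$ of stationary stochastic policies generates the trajectory

$$\mathbf u^i_t=\pi^i(\mathbf x^i_t,\omega^i_t),\qquad \mathbf x_{t+1}=f(\mathbf z_t,\boldsymbol\theta_t),\qquad \mathbf x_0=\mathbf x. \tag{1}$$

Here the $\boldsymbol\theta_t$ are i.i.d., the $\omega^i_t$ are independent private randomizers, and all maps are Borel. Let $R^i(\mathbf z)$ be the reward of player $i$, averaged over the independent reward noise. In [4] it depends on the state only through $\mathbf x^i$, a restriction that we do not need. Given also a common reward $J$, define

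$$v^i(\mathbf x,\pi)\triangleq\mathbb E\sum_{t=0}^\infty\beta^tR^i(\mathbf z_t),\qquad V(\mathbf x,\pi)\triangleq\mathbb E\sum_{t=0}^\infty\beta^tJ(\mathbf z_t), \tag{2}$$

where $0<\beta<1$. A profile is *feasible from* $\mathbf x$ if the constraints $g(\mathbf z_t)\le0$ hold almost surely for all $t$. The control problem is

$$\underset{\pi}{\text{maximize}}\ \ V(\mathbf x,\pi)\qquad\text{s.t.}\ \ \pi\text{ is feasible from }\mathbf x. \tag{3}$$

Since an MNE concerns all initial states, a *solution* of (3) means a profile that is optimal from every $\mathbf x$.

**Definition 1.** *An MNE is a profile $\pi^\star$, feasible from every state, such that $v^i(\mathbf x,\pi^\star)\ge v^i(\mathbf x,(\pi^i,\pi^{\star-i}))$ for all $i$, all $\mathbf x$, and all $\pi^i$ for which $(\pi^i,\pi^{\star-i})$ is feasible from $\mathbf x$.*

**Definition 2.** *The game is an SDPG if there is a function $\Phi(\mathbf x,\pi)$, its potential, such that $v^i-\Phi$ takes the same value at any two profiles that are feasible from $\mathbf x$ and differ only in the policy of player $i$.*

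Our arguments also apply if every profile is required to satisfy the constraints at all states. We use the following assumptions.

**Assumption 1.** *Each $R^i$ is of class $C^2$ on $\mathcal Z$.*

**Assumption 2.** *The set $\mathcal Z$ is open and convex.*

**Assumption 3.** *For feasible profiles, the sums in (2) are absolutely integrable.*

The first two correspond to Assumptions 1–2 of [4], and the third is implicit there. Reference [4] writes expected derivatives where we write derivatives of expectations, and it interchanges the two when differentiating its Lagrangians. In our notation, its main theorem is as follows.

**Claim** ([4, Th. 1]). *Suppose in addition that $f$ and $g$ are $C^1$ and satisfy a constraint qualification. Suppose that*

$$\partial_q\partial_mR^i=\partial_p\partial_nR^j,\qquad \partial_n\partial_mR^i=\partial_m\partial_nR^j,\qquad \partial_q\partial_pR^i=\partial_p\partial_qR^j \tag{4}$$

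*for all $i,j$ and all $m\in\mathcal X(i)$, $n\in\mathcal X(j)$, $p\in\mathcal U(i)$, $q\in\mathcal U(j)$. Take as common reward*

$$J_0(\mathbf x,\mathbf u)\triangleq\sum_{i=1}^Q\int_0^1\Big(\sum_{m\in\mathcal X(i)}\partial_mR^i(\boldsymbol\eta,\mathbf u)\,\dot\eta^m+\sum_{p\in\mathcal U(i)}\partial_pR^i(\mathbf x,\boldsymbol\xi)\,\dot\xi^p\Big)d\lambda, \tag{5}$$

*where $\boldsymbol\eta(\lambda)$ and $\boldsymbol\xi(\lambda)$ are paths from fixed base points to $\mathbf x$ and $\mathbf u$. If (3) has a solution, then the game is an SDPG and has an MNE that solves (3).*

Section 5 disproves the Claim. To repair it, we record which variables act on which. A *dependence graph* is a directed graph on $\mathcal N$ with two properties:

- The parents of each action coordinate of player $j$ are the elements of $\mathcal X(j)$.
- Each component $f^m$ is a function only of $\boldsymbol\theta$ and the parents of $m$.

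Every game has such a graph. The *reach* $\mathcal I(i)$ of player $i$ consists of $\mathcal U(i)$ and all coordinates to which a directed path leads from $\mathcal U(i)$.

## 3. STOCHASTIC DYNAMIC POTENTIAL GAMES

We assign to each player a set $K_i\subseteq\mathcal N$ and put $K\triangleq\bigcup_iK_i$. The choice made in [4] is $\mathcal X(i)\cup\mathcal U(i)$, whereas the choice that yields an MNE is $\mathcal I(i)$.

The line integral below needs a base point $\bar{\mathbf z}$. If $K=\mathcal N$, take any fixed point of $\mathcal Z$. Otherwise, let $\bar{\mathbf z}$ agree with $\mathbf z$ outside $K$, and let its coordinates in $K$ be the first rational vector, in a fixed enumeration, for which $\bar{\mathbf z}\in\mathcal Z$. This is a Borel function of the coordinates outside $K$.

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that, on $\mathcal Z$ and for all $i,j$,*

$$\partial_kR^i=\partial_kR^j\qquad\forall k\in K_i\cap K_j, \tag{6}$$

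$$\partial_l\partial_kR^i=\partial_k\partial_lR^j\qquad\forall k\in K_i,\ l\in K_j. \tag{7}$$

*Put $F_k\triangleq\partial_kR^i$ for $k\in K_i$, put $\mathbf z_\lambda\triangleq\bar{\mathbf z}+\lambda(\mathbf z-\bar{\mathbf z})$, and take as common reward*

$$J(\mathbf z)\triangleq\int_0^1\sum_{k\in K}F_k(\mathbf z_\lambda)\,(z^k-\bar z^k)\,d\lambda. \tag{8}$$

*Then the following hold for arbitrary $f$ and $g$.*

*(a) If two profiles are feasible from $\mathbf x$ and, under the same noise, have trajectories that agree outside $K_i$, then $v^i-V$ takes the same value at both.*

*(b) If $K_i\supseteq\mathcal I(i)$ for all $i$, then the game is an SDPG with potential $V$, and every solution of (3) is an MNE.*

*Proof.* By (6), $F_k$ is well defined. By (7), $\partial_lF_k=\partial_kF_l$ for $k,l\in K$. Hence, for $l\in K$,

$$\partial_lJ(\mathbf z)=\int_0^1\Big(F_l(\mathbf z_\lambda)+\lambda\sum_{k\in K}\partial_kF_l(\mathbf z_\lambda)(z^k-\bar z^k)\Big)d\lambda=\int_0^1\frac{d}{d\lambda}\big[\lambda F_l(\mathbf z_\lambda)\big]d\lambda=F_l(\mathbf z).$$

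Thus $\partial_l(R^i-J)=0$ for all $l\in K_i$. As $\mathcal Z$ is convex, $R^i-J$ takes the same value at any two points that agree outside $K_i$. Taking discounted sums and expectations gives (a).

For (b), run two profiles that differ only in $\pi^i$ from the same state with the same noise. A coordinate outside $\mathcal I(i)$ is not an action of player $i$, so both runs compute it by the same rule. Its parents also lie outside $\mathcal I(i)$. By induction along $\mathbf x_0,\mathbf u_0,\mathbf x_1,\mathbf u_1,\dots$, the runs agree outside $\mathcal I(i)$, and hence outside $K_i$. By (a), $V$ is a potential. If $\pi^\star$ is optimal from $\mathbf x$ and $\pi=(\pi^i,\pi^{\star-i})$ is feasible from $\mathbf x$, then

$$v^i(\mathbf x,\pi)-v^i(\mathbf x,\pi^\star)=V(\mathbf x,\pi)-V(\mathbf x,\pi^\star)\le0.\qquad\square$$

The last line also shows that a profile optimal from just one state satisfies the equilibrium inequalities at that state. When a common reward can be seen by inspection, no derivatives are needed.

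**Corollary 1.** *Suppose that $R^i=J+\Psi^i$ for all $i$, where $\Psi^i$ depends only on the coordinates outside $\mathcal I(i)$. Under Assumption 3 alone, $V$ is a potential and every solution of (3) is an MNE.*

*Proof.* By the induction above, a deviation of player $i$ leaves every $\Psi^i(\mathbf z_t)$ unchanged, and hence leaves $v^i-V$ unchanged. □

Theorem 1 recovers three valid forms of the Claim.

*i) Restricted deviations.* Take $K_i=\mathcal X(i)\cup\mathcal U(i)$. The proof in [4] rests on its equations (19)–(20), which say that $\partial_kR^i=\partial_kJ$ for $k\in K_i$, and these imply (6)–(7). By part (a), for any dynamics, no player can improve on a solution of (3) by a feasible deviation that leaves the coordinates outside $K_i$ unchanged. The KKT system of [4] varies only the coordinates in $K_i$.

*ii) Decoupled dynamics.* Suppose that the sets $\mathcal X(i)$ are disjoint and that $\mathbf x^i_{t+1}$ depends only on $(\mathbf x^i_t,\mathbf u^i_t,\boldsymbol\theta_t)$. Then $K_i=\mathcal X(i)\cup\mathcal U(i)$ contains $\mathcal I(i)$, and (6) is vacuous. Condition (7) is (4) with its first identity replaced by $\partial_q\partial_mR^i=\partial_m\partial_qR^j$. Part (b) applies under arbitrary coupled constraints.

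*iii) Open-loop play.* Suppose that, in both the game and (3), actions are functions of time and past noise rather than of the state. Then no arrow enters an action coordinate, and the same proof gives an open-loop equilibrium. Here $\mathcal I(i)$ contains no action of another player. In the network flow game of [4, Sec. 5], $R^i-J$ depends only on the other players' actions, so Corollary 1 justifies that reduction for open-loop play. It does not justify it for feedback play.

## 4. NECESSITY OF THE CONDITIONS

Conditions (6)–(7) involve the dynamics only through the graph. Among conditions of this kind, they are the weakest that guarantee a potential. The proof applies the four-cycle identity of [2] to dynamics that carry a small signal from each of two players to a chosen coordinate.

**Theorem 2.** *Let Assumptions 1–2 hold and fix a dependence graph. Suppose that the unconstrained game is an SDPG for every smooth deterministic $f$ compatible with this graph. Then (6)–(7) hold with $K_i=\mathcal I(i)$.*

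We use the potential only on trajectories that stay in a compact subset of $\mathcal Z$, so all values below are finite.

*Proof.* The conditions are automatic for $i=j$. Fix $i\ne j$, put $D\triangleq R^i-R^j$, and move an arbitrary point of $\mathcal Z$ to the origin. It suffices to treat two cases:

1. For $k=l\in K_i\cap K_j$, we show $\partial_kD(0)=0$.
2. For $k\in K_i\setminus K_j$ and $l\in K_j\setminus K_i$, we show $\partial_k\partial_lD(0)=0$.

Indeed, Case 1 gives (6), and differentiating (6) gives the instances of (7) that Case 2 omits.

For parameters $\varepsilon,\delta$, define the signal at each $n\in\mathcal N$ by

$$s^n\triangleq\frac1{2|\mathcal N|}\sum_{h\to n,\ h\notin\{k,l\}}z^h+\varepsilon\,\mathbf 1_{n\in\mathcal U(i)}+\delta\,\mathbf 1_{n\in\mathcal U(j)}. \tag{9}$$

As in (1), a state coordinate reads its parents at the previous time, and an action coordinate reads them at the current time. All state coordinates and their signals start at $0$. Set $z^n=s^n$ for $n\notin\{k,l\}$. With switches $\kappa,\kappa'\in\{0,1\}$, set

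$$z^k=\kappa\,(s^k)^2\quad\text{in Case 1},\qquad z^k=\kappa s^k,\ \ z^l=\kappa's^l\quad\text{in Case 2}.$$

Compose each rule with a smooth cutoff that has small range and is the identity near $0$. For each setting of the switches, this defines policies and a smooth $f$, compatible with the graph and with values in the required sets. The parameter $\varepsilon$ occurs only in $\pi^i$, and $\delta$ only in $\pi^j$.

By induction, $|s^n_t|\le2\max(|\varepsilon|,|\delta|)$ for small parameters, and the cutoffs are never active. No rule reads $z^k$ or $z^l$. The signals are therefore independent of the switches, and they are linear in $(\varepsilon,\delta)$ with coefficients in $[0,2]$.

Let $\alpha_t$ be the coefficient of $\varepsilon$ in $s^k_t$, and $\gamma_t$ that of $\delta$ in $s^l_t$. In Case 1, $s^k_t=\alpha_t\varepsilon+\gamma_t\delta$. In Case 2, $s^k_t=\alpha_t\varepsilon$ and $s^l_t=\gamma_t\delta$, because $k\notin K_j$ and $l\notin K_i$. A shortest path from $\mathcal U(i)$ to $k$ lies in $K_i$, so it meets $\{k,l\}$ only at its end. Hence $\alpha_t>0$ for $t\ge|\mathcal N|$, and likewise $\gamma_t>0$. Thus

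$$0<M\triangleq\sum_t\beta^t\alpha_t\gamma_t<\infty.$$

Now put $W(\varepsilon,\delta)\triangleq v^i-v^j=\sum_t\beta^tD(\mathbf z_t)$. For each setting of the switches, $v^i-\Phi$ is independent of $\varepsilon$ and $v^j-\Phi$ is independent of $\delta$. Therefore

$$W(\varepsilon,\varepsilon)-W(\varepsilon,0)-W(0,\varepsilon)+W(0,0)=0. \tag{10}$$

Write the switches as subscripts. All $\mathbf z_t$ are $O(|\varepsilon|+|\delta|)$ uniformly in $t$, so the mean value theorem gives, in Cases 1 and 2 respectively,

$$W_1-W_0=\partial_kD(0)\sum_t\beta^t(\alpha_t\varepsilon+\gamma_t\delta)^2+o(\varepsilon^2+\delta^2),$$

$$W_{11}-W_{10}-W_{01}+W_{00}=\partial_k\partial_lD(0)\,M\varepsilon\delta+o(\varepsilon^2+\delta^2).$$

Both left sides satisfy (10). It follows that $2M\partial_kD(0)\,\varepsilon^2=o(\varepsilon^2)$ in Case 1, and $M\partial_k\partial_lD(0)\,\varepsilon^2=o(\varepsilon^2)$ in Case 2. Hence the derivatives vanish. □

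For instance, suppose that every player observes the whole state and can act on some component of it. Then all reaches coincide, and (6) allows the rewards to differ only by terms that no player can affect. Note that Theorem 2 concerns exact potentials for all compatible dynamics. A particular game may violate (6)–(7) and still have an MNE that solves a control problem.

## 5. COUNTEREXAMPLES

Consider two players, no noise and $\beta=1/2$. Player 1 chooses $a\in(0,2)$ and player 2 chooses $b\in(-5,1)$.

**Game A** (separate state components, no active constraint). The state is $(w,y)\in(0,2)^2$. Player 1 observes $w$, player 2 observes $y$, and

$$w_{t+1}=y_{t+1}=a_t,\qquad R^1=a,\qquad R^2=-y^2-b^2,\qquad g\equiv-1.$$

**Game B** (shared state, one convex constraint). Both players observe the state $y\in(0,2)$, and

$$y_{t+1}=a_t,\qquad R^1=a,\qquad R^2=b,\qquad g=b+y^2.$$

**Proposition 1.** *Games A and B satisfy all the hypotheses of the Claim. In each, problem (3) with reward $J_0$ has a unique solution, and player 1 gains by an arbitrarily small deviation from it. Neither game has an MNE.*

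*Proof.* The data are polynomials on bounded open boxes, so Assumptions 1–3 hold. The transitions are linear, and $g$ is convex and strictly negative at $b=-9/2$, which gives Slater's condition. The gradients of the transition equations and active constraints are also linearly independent, since each introduces a new variable: a next-state coordinate or $b_t$.

Both sides of the first identity in (4) vanish. The other two identities read $0=0$ for $i\ne j$ and are automatic for $i=j$. Formula (5) gives $J_0=R^1+R^2$ up to a constant, which we drop.

At feasible points $J_0\le a-y^2$. Equality holds exactly when $b=0$ in Game A and when $b=-y^2$ in Game B. Since $y_{t+1}=a_t$,

$$V\le\mathbb E\sum_{t=0}^\infty2^{-t}(a_t-y_t^2)=1-y_0^2-\mathbb E\sum_{t=0}^\infty2^{-t-1}(a_t-1)^2. \tag{11}$$

The policy $a\equiv1$, together with the rule for $b$ just given, attains $1-y_0^2$ from every state. Any solution must attain this value too, which forces these actions at time $0$ in every state. So the solution exists and is unique.

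Now take any profile that is feasible from every state. The policy of player 2 then satisfies $g\le0$ at every state, and $g$ does not involve $a$. Hence each constant policy $a\equiv c\in(0,2)$ is a feasible deviation for player 1, and it earns $2c$. At the solution of (3) we have $v^1=2$, so every $c>1$ is an improvement. At an arbitrary profile we have $v^1<4$, because $a_t<2$, so some $c$ close to $2$ is an improvement. □

Since there is no MNE, no change to formula (5) can save the Claim. Nonexistence uses the open action sets that [4] assumes, but the failure of the optimizer does not: adding the bounds $1/2\le a\le3/2$ preserves both the solution and its small profitable deviations. The same argument shows that Game A has no open-loop equilibrium.

Both games also have the separable form of [4, Cor. 1], with $\Psi^1=-R^2$ and $\Psi^2=-R^1$. The gap in the proof of [4] is that the Lagrangian of player $i$ is differentiated only in $\mathbf x^i$ and $\mathbf u^i$. In Game A, player 1 also moves $y$. In Game B, it moves $b$ through the policy of player 2. These effects enter $J_0$ but not $R^1$.

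Three smaller examples explain the remaining differences between (4)–(5) and (6)–(8). In them, superscripts are indexes.

- With one shared state, $R^1=x$ and $R^2=-x$ satisfy (4), but no $J$ matches both derivatives in $x$. This is why (6) is needed.
- With separate scalar states, $R^1=x^1u^2$ and $R^2=x^2u^1$ satisfy (4), but no $J$ has $\partial J/\partial x^1=u^2$ and $\partial J/\partial u^2=0$. This is why (7) replaces the first identity of (4).
- With one player, $R^1=xu$ and base point $0$, formula (5) gives $2xu$, whereas (8) gives $xu$.

## 6. CONCLUSIONS

Theorem 1 of [4] fails as stated, even for deterministic games with concave rewards and linear dynamics. Its conclusion holds, with the reward (8), once conditions (6)–(7) are imposed on each player's reach. A line integral then produces a common reward that differs from each player's reward by a term the player cannot change. This argument needs no optimality conditions and allows arbitrary shared constraints. For a given dependence graph, the same conditions are necessary for a potential to exist under all compatible dynamics.
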